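# Incremental Clustering of Gaussian Mixtures: Extra Clusters Are No Substitute for Extra Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental clustering algorithm reads its input one point at a time and keeps only a small summary. Ackerman and Dasgupta showed that such algorithms can miss structure that batch methods find, and that extra clusters repair the defect. We prove a limitation that extra clusters do not repair, and that holds for independent samples from $k$ well-separated spherical Gaussians in $\mathbb R^d$. For $k$ up to about $\sqrt d$, and ignoring logarithmic factors, a batch method can cluster such data from $kd$ points, whereas an incremental method with small memory needs $k^2d$. This is tight. To match the batch sample size, an algorithm needs essentially enough memory to store its entire input. The bounds are unconditional, and they allow randomization, many passes and unlimited computation.

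## 1 Introduction

When a data set is too large to store, it is commonly clustered by an *incremental* method, which maintains a few centers and revises them as points arrive. What does this cost, compared with having all the data at hand?

Ackerman and Dasgupta [1] studied this question by asking which types of cluster structure can be detected. They proved that no deterministic memory-bounded algorithm finds *nice* clusterings, in which each point is closer to every point of its own cluster than to any other point. They also showed that the difficulty disappears if the algorithm may return a *refinement* of the target, with extra clusters. Their hard instances are built against a given algorithm. This leaves open whether incremental methods are weaker on natural data, and whether extra clusters always close the gap.

We answer both questions for the standard statistical model of clustered data: a balanced mixture of $k$ unit-variance Gaussians in $\mathbb R^d$, with random means of squared length about $\lambda$. Once $\lambda$ is a large multiple of $\log d$, the clusters hardly overlap. Up to a logarithmic factor, a batch algorithm then recovers them from
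$$N_0=kd/\lambda^2$$
points by exhaustive search (Theorem 4.1).

Spectral methods [16] need about $kN_0$ points. Lesieur et al. [10] and Banks et al. [2] conjectured that clustering is computationally hard between these two sample sizes, and Even, Giraud and Verzelen [6] supported the conjecture with lower bounds for low-degree polynomials. We prove its counterpart for bounded memory, up to a logarithmic factor.

Our main result (Theorem 3.7) is that an algorithm with $s\ge kd$ bits of memory and $P$ passes needs
$$\widetilde\Omega\left(N_0\cdot\min\left\{k,\ \frac{d}{\lambda^2}\sqrt{\frac{k}{sP^3}}\right\}\right)$$
points, whenever this exceeds $N_0$. Tildes hide powers of $\log d$. The bound holds even if the algorithm may return almost $N_0$ clusters and need only produce a rough approximation to a refinement.

As an example, take $\lambda=\log^2d$ and $k=d^{1/3}$. Then $\widetilde O(d^{4/3})$ points suffice in batch mode, and the answer occupies $\widetilde O(d^{4/3})$ bits. Yet every incremental method with $d^{1.6}$ bits and polylogarithmically many passes needs $\widetilde\Omega(d^{5/3})$ points. To succeed with the batch sample size it would need $\widetilde\Omega(d^{7/3})$ bits, the size of the whole input.

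The factor $k$ is the correct price, since one pass over $\widetilde O(kN_0)$ points suffices with memory for $O(k)$ centers (Theorem 5.2). Both upper bounds use known ideas [2, 6, 9, 11], and we include short proofs for completeness. A streaming version of Lloyd's algorithm for more widely separated mixtures is analyzed in [12].

Tradeoffs between memory and sample size are known for several other problems. These include sparse PCA [7, 14], parity learning [13], tensor PCA [5], non-Gaussian component analysis [5, 17], and the detection of planted bicliques and sparse Gaussian means [7]. Those results concern a single hidden object. In our problem the $k$ clusters hide one another: if all but two means were revealed, the factor $k$ would be lost.

As in [4, 5], we pass from streaming algorithms to communication protocols. We also use the familiar principle that a short message about Gaussian data can constrain only a few directions; see [3, 8]. The new ingredient is an argument, in the spirit of the cavity method, that the labels stay hidden throughout the protocol. As a result, these directions cannot be aimed at any one cluster.

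## 2 Definitions

We write $L=\ln d$ and assume throughout that $d$ exceeds an absolute constant. The letter $C$ denotes absolute constants. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$.

### 2.1 Incremental algorithms

**Definition 2.1.** An **incremental algorithm** with $s$ bits and $P$ passes reads $x_1,\dots,x_N\in\mathbb R^d$ in order, $P$ times. After reading a point, it replaces its state $\sigma\in\{0,1\}^s$ by a function of $\sigma$ and that point. Its final state determines a partition of $\mathbb R^d$ into at most $\ell$ clusters.

The update and output rules are arbitrary measurable functions. They may depend on the time, on all parameters, and on a random string that is not charged to memory. The partition need not be induced by centers.

### 2.2 The target clustering

The means $\Theta=(\theta_1,\dots,\theta_k)$ are drawn independently from $\mathcal N(0,\frac\lambda d I_d)$. Each data point is $x=\theta_y+g$, with an independent label $y$ uniform in $[k]$ and independent noise $g\sim\mathcal N(0,I_d)$. The target clustering groups points by label.

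**Definition 2.2.** Given $\Theta$, the **purity** of a partition $\{C_1,\dots,C_\ell\}$ is
$$\mathrm{pur}=\sum_{i=1}^\ell \Pr(x\in C_i)\sum_{c=1}^k\Pr(y=c\mid x\in C_i)^2,$$
where $(x,y)$ is a fresh sample.

This is the probability that a random point has the same label as a second random point from its cluster. A refinement of the target has purity $1$. A partition unrelated to the labels has purity $1/k$.

## 3 A limitation that extra clusters do not remove

We first describe the idea of the proof. Cut the stream into blocks, each too small to reveal its own labels. Change the label of one point, and shift the two affected means slightly, so that the block containing the point remains about equally likely. The change can then be noticed only through the other blocks, whose means have moved.

An observer of all $N$ points would see this shift with squared signal-to-noise ratio about $N/N_0$. A short summary of a block, however, is sensitive to few directions. If these are chosen without knowledge of the block's labels, they capture only about a $1/k$ fraction of the shift. The ratio falls to $N/(kN_0)$, and the label stays hidden.

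Thus hidden labels in the other blocks keep the labels of this block hidden. We break the circularity by following the algorithm step by step, with a smooth cutoff.

### 3.1 Blocks and transcripts

Fix an algorithm. By averaging over its random string, we may take it to be deterministic. Assume $2\le k\le d$, $\lambda\ge1$, $s\ge kd$ and $N=\mu N_0$, where
$$1\le\mu\le \frac{c_0k}{\ln(kP)},\qquad \varepsilon:=\frac{sP^3\mu^2\lambda^4}{kd^2}\,L^{30}\le1. \tag{1}$$
Here $c_0$ is a small absolute constant. It follows that $P\le d$, $\mu\lambda^2\le\sqrt d$ and $N\le d^3$. Set
$$n=\lfloor N_0/L^{10}\rfloor,\qquad \delta=n/N_0,\qquad m=\lceil N/n\rceil,\qquad T=mP,$$
$$h=10\ln(kP),\qquad \eta=\frac1{300h},\qquad \tau=\frac\eta\mu,\qquad B=\frac{\eta d}{\lambda^2}.$$
We will use the relations
$$\tfrac12L^{-10}\le\delta\le L^{-10},\qquad n/k=\delta d/\lambda^2,\qquad \delta m\le2\mu,\qquad 1\le h\le20L,\qquad B\ge1.$$

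A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $e^{-L^2/C}$. This property survives square roots and multiplication by fixed powers of $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Pad the stream with ignored samples and cut it into $m$ blocks of $n$ points. Add a test block, numbered $m+1$, that the algorithm never reads. Let $X_i\in\mathbb R^{n\times d}$ hold the points of block $i$, and let $M_i$ hold their means. We generate the noise in two halves:
$$Z_i=M_i+G_i',\qquad X_i=Z_i+G_i'',$$
where all entries of $G_i',G_i''$ are independent $\mathcal N(0,\frac12)$. The row of $Z_i$ belonging to point $b$ is $z_b$.

At step $t\le T$ the algorithm reads a block $j(t)$. We call its state afterwards the $t$-th *message*. Step $T+1$ belongs to the test block and has an empty message. The *transcript* $\Pi_t$ consists of the first $t$ messages.

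Each message is a function of earlier messages and one block. Hence every event $\{\Pi_t=\pi\}$ is a rectangle $\{X_i\in A_i(\pi)\text{ for all }i\}$, whose $i$-th side changes only at steps of block $i$. Let $A^t$ be the side of block $j(t)$ after step $t$.

For a set $A\subseteq\mathbb R^{n\times d}$ of positive measure, and a block with mean matrix $M$, define
$$q_A(Z)=\Pr(X\in A\mid Z),\qquad p_A(M)=\Pr(X\in A),\qquad \mathbb E_{A,M}\,\varphi=\mathbb E[\varphi(Z)\mid X\in A].$$
The rectangle property has the following consequence. Given $\Theta$, all labels, all pairs $(Z_i,X_i)$ with $i\ne j(t)$, and $\Pi_t$, the conditional expectation of $\varphi(Z_{j(t)})$ is $\mathbb E_{A^t,M_{j(t)}}\varphi$.

### 3.2 Short messages constrain few directions

For a symmetric operator $K$ on $\mathbb R^{n\times d}$, write $K[V]=\langle V,KV\rangle$.

**Lemma 3.1.** There are operators $K_A=K_A(Z)$ with $0\preceq K_A\preceq I$ and $\operatorname{tr}K_A\le\tau^{-1}\ln(1/q_A(Z))$ such that, for all $M$ and $V$,
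$$-\frac{d^2}{du^2}\Big|_{u=0}\ln p_A(M+uV)\le2\tau|V|^2+2\,\mathbb E_{A,M}K_A[V].$$

*Proof.* Let $\Sigma$ be the covariance of $\sqrt2(X-Z)$ given $Z$ and $X\in A$, and let $\sigma_i$ be its eigenvalues. Differentiating the Gaussian integral gives $-\nabla^2\ln q_A(Z)=2(I-\Sigma)$. Let $K_A$ be the positive part of $(1-\tau)I-\Sigma$. Then $0\preceq K_A\preceq I$ and $I-\Sigma\preceq\tau I+K_A$.

The conditional law of $\sqrt2(X-Z)$ has relative entropy $\ln(1/q_A(Z))$ from the standard Gaussian. Since Gaussians maximize entropy for a given covariance,
$$\ln\frac1{q_A(Z)}\ge\frac12\sum_i(\sigma_i-1-\ln\sigma_i)\ge\frac14\sum_i(1-\sigma_i)_+^2.$$
The trace bound follows from $(x-\tau)_+\le x_+^2/(4\tau)$.

Finally, $p_A(M+uV)=\mathbb E\,q_A(M+G'+uV)$. At $u=0$, the second derivative of its logarithm is $\mathbb E_{A,M}\nabla^2\ln q_A[V]$ plus a variance, which is nonnegative. ∎

The noise was split so that $K_A$ would depend only on $A$ and $Z$, and not on the means or labels. The next lemma says that small shifts of the means barely affect the averages $\mathbb E_{A,M}$.

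**Lemma 3.2.** Fix $t$ and let $i=j(t)$. Let $V$ be determined by $\Theta$, the labels, and the pairs $(Z_{i'},X_{i'})$ with $i'\ne i$, and suppose $|V|\le80L^{-4}$. Then w.o.p., for all $|u|\le1$ and all $\varphi$ with values in $[0,1]$,
$$\mathbb E_{A^t,M_i+uV}\,\varphi\le(1+L^{-2})\,\mathbb E_{A^t,M_i}\,\varphi+\mathrm{negl}.$$

*Proof.* Put $\xi=2\langle V,Z-M_i\rangle$ and $a=L^{-2}/4$. The left side equals
$$\mathbb E_{A^t,M_i}[\varphi e^{u\xi}]\,\big/\,\mathbb E_{A^t,M_i}[e^{u\xi}].$$
Let $r=\mathbb E_{A^t,M_i}[e^{|\xi|}\mathbf 1\{|\xi|>a\}]$. Averaging $r$ over the transcript removes the conditioning, and leaves $\xi$ a centered Gaussian of variance $2|V|^2\le CL^{-8}$. So $\mathbb Er$ is negligible, and by Markov's inequality $r$ is negligible w.o.p. The numerator is at most $e^a\,\mathbb E_{A^t,M_i}\varphi+r$, and the denominator is at least $e^{-a}(1-r)$. ∎

### 3.3 Hidden labels cannot be targeted

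For a labeling $y\in[k]^n$, let $\mathbf 1_c\in\{0,1\}^n$ indicate the points with label $c$. Let $y^{b\to c}$ be $y$ with its $b$-th label replaced by $c$.

**Definition 3.3.** A measure $\nu$ on $[k]^n$ is **flat at $(y,b)$** if $\nu(y^{b\to c})\ge\nu(y)/150$ for all $c$. We write $F(y)$ for the number of $b$ at which it is not flat.

For an operator $0\preceq K\preceq I$, define the symmetric $d\times d$ matrix $R(K)$ by $v^\top R(K)v=\sum_bK[e_bv^\top]$, where $e_1,\dots,e_n$ is the standard basis. It is positive semidefinite and has the same trace as $K$.

Put $C_1=3\cdot300^2$. The **excess** $W(K,y)$ is the least $W\ge0$ such that
$$K[\mathbf 1_cv^\top]\le\Big(\frac{C_1n}{k^2}+L^5+W\Big)|v|^2+\frac{L^5}{k}\,v^\top R(K)v\qquad\text{for all }c\in[k],\ v\in\mathbb R^d. \tag{2}$$
Always $W\le n$. For a cluster of size $n/k$, the trivial bound on the left side is $(n/k)|v|^2$. The first term of (2) is smaller by a factor of order $k$.

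**Lemma 3.4.** Let $\nu$ have total mass at most $1$.

(a) For any fixed $0\preceq K\preceq I$, we have $\int W(K,y)\,d\nu\le6\int F\,d\nu+\mathrm{negl}$.

(b) For any fixed orthogonal projection $Q$ on $\mathbb R^n$ of rank at most $\ell$,
$$\int\sum_c|Q\mathbf 1_c|^2\,d\nu\le6\int F\,d\nu+C_1n/k+3\ell.$$

*Proof.* By scaling, we may assume that $\nu$ is a probability measure. Let $\alpha_{bc}=\Pr(y_b=c\mid y_1,\dots,y_{b-1})$, and call it *large* if it exceeds $300/k$.

Given all other labels, the event that $y_b=c$ and $\nu$ is flat at $(y,b)$ has probability at most $150/k$. The same is then true given only $y_1,\dots,y_{b-1}$. So a large $\alpha_{bc}$ is at most twice the conditional probability that $y_b=c$ and $\nu$ is not flat at $(y,b)$. If $H$ counts the $b$ for which $\alpha_{b,y_b}$ is large, it follows that $\mathbb EH\le2\mathbb EF$.

Decompose $\mathbf 1_c=f_c+a_c+\xi_c$ coordinate by coordinate:

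- If $\alpha_{bc}$ is large, let $f_{bc}=\mathbf 1\{y_b=c\}$ and $a_{bc}=\xi_{bc}=0$.
- Otherwise, let $f_{bc}=0$, $a_{bc}=\alpha_{bc}$ and $\xi_{bc}=\mathbf 1\{y_b=c\}-\alpha_{bc}$.

Then $\sum_c|f_c|^2=H$ and $3|a_c|^2\le C_1n/k^2$. For each $c$, the $\xi_{bc}$ are martingale differences, bounded by $1$, with conditional variance at most $\min(\alpha_{bc},300/k)$.

Part (b) follows, because
$$\mathbb E\sum_c|Q\xi_c|^2=\sum_bQ_{bb}\sum_c\mathbb E\xi_{bc}^2\le\ell.$$

For (a) we use the matrix Freedman inequality [15]. Let $Y_b$ be $d_1\times d_2$ martingale differences with $\|Y_b\|\le1$. Suppose that $\sum_b\mathbb E[Y_bY_b^\top\mid\text{past}]$ and $\sum_b\mathbb E[Y_b^\top Y_b\mid\text{past}]$ always have norm at most $\sigma^2$. Then
$$\Pr\Big(\Big\|\sum_bY_b\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\sigma^2+x/3}\Big).$$

Let $D=I+R(K)/k$, and let $J_b$ be the linear map $v\mapsto K^{1/2}\big(e_b(D^{-1/2}v)^\top\big)$. Then
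$$\|J_b\|\le1,\qquad\sum_bJ_bJ_b^\top\preceq K\preceq I,\qquad\sum_bJ_b^\top J_b=D^{-1/2}R(K)D^{-1/2}\preceq kI.$$
Apply the inequality with $Y_b=\xi_{bc}J_b$, $\sigma^2=300$ and $x=L^2$. It shows that w.o.p., for all $c$ and $v$, we have $K[\xi_cv^\top]\le L^4v^\top Dv$. On this event,
$$K[\mathbf 1_cv^\top]\le(3H+C_1n/k^2)|v|^2+3L^4v^\top Dv,$$
so $W\le3H$. Off this event we use $W\le n$. ∎

### 3.4 Almost all labels stay hidden

For $t\le T$, let $W_t(Z)$ be the excess of $K_{A^t}(Z)$ for the labeling of block $j(t)$. Define
$$w_t=\mathbb E_{A^t,M_{j(t)}}W_t,\qquad \bar R=\sum_{t\le T}\mathbb E_{A^t,M_{j(t)}}R(K_{A^t}).$$
For $t\le T+1$, the excess accumulated by the other blocks, and the corresponding cutoff, are
$$\Gamma_t=\sum_{t'<t,\ j(t')\ne j(t)}w_{t'},\qquad\chi_t=\max(1,\Gamma_t/B)^{-L^2}.$$
Both are functions of $\Theta$, $\Pi_t$ and the labels outside block $j(t)$.

Give each point $b$ the vector $\Delta_b=(2\lambda/d)z_b$. Call $b$ **heavy** if $\Delta_b^\top\bar R\Delta_b>\eta k/L^5$. Informally, these are the points on which the algorithm has spent much of its memory.

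**Lemma 3.5.** W.o.p., the $m+1$ blocks together contain at most $C\varepsilon B/(PL^{11})$ heavy points.

*Proof.* Fix $t\le T$ and let $j=j(t)$. Given $Z_j$ and the other blocks, $\Pi_t$ is determined by the messages of block $j$. It therefore takes at most $2^{Ps}$ values, and a possible value $\pi$ has probability $q_{A_j(\pi)}(Z_j)$. Hence
$$\Pr\big(q_{A^t}(Z_j)<e^{-2Ps}\big)\le e^{-Ps}.$$
Combine this with Lemma 3.1, the bound $\operatorname{tr}K_A\le nd$, and Markov's inequality. We get, w.o.p.,
$$\operatorname{tr}\bar R\le3TPs/\tau\le12\mu^2L^{10}P^2s/\eta.$$

Next, w.o.p. every set $S$ of at most $\lceil B\rceil$ points satisfies $\|\sum_{b\in S}z_bz_b^\top\|\le CdL$. Indeed, the matrix of their means has squared Frobenius norm at most $2\lambda|S|\le4d$. Their noise matrix has norm at most $\sqrt{|S|}+\sqrt d+x$, except with probability $e^{-x^2/2}$. Taking $x^2=20dL$ permits a union bound over $S$.

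If such a set consists of heavy points, then
$$|S|\,\frac{\eta k}{L^5}\le\sum_{b\in S}\Delta_b^\top\bar R\Delta_b\le\frac{C\lambda^2L}{d}\operatorname{tr}\bar R.$$
Since $1/\eta\le CL$, this gives
$$\frac{|S|}B\le\frac{CL^{16}sP^2\mu^2\lambda^4}{\eta^3kd^2}\le\frac{C\varepsilon}{PL^{11}}<1.$$
So there are fewer than $\lceil B\rceil$ heavy points, and the bound applies to the set of all of them. ∎

Now fix a step $t\le T+1$. Let $j=j(t)$, and let $y\in[k]^n$ be the labeling of block $j$. Within this block, let $n_c$ be the number of points with label $c$, and let $S_c$ be the sum of their vectors $z_b$. Put
$$\zeta_c=\theta_c-\frac{2\lambda}dS_c,\qquad\omega=\big(Z_j,\ X_j,\ \zeta_1,\dots,\zeta_k,\ \text{labels outside block }j,\ \Pi_t\big).$$

Given $\omega$, the means and $\chi_t$ are functions of $y$. Changing $y_b$ from $c$ to $c'$ subtracts $\Delta_b$ from $\theta_c$ and adds it to $\theta_{c'}$. We call this a *move*.

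Define $\nu_t(y)=\chi_t\cdot\Pr(y\mid\omega)$. Let $F_t$ be the number of $b$ at which $\nu_t$ is not flat, evaluated at the true labeling.

**Lemma 3.6.** If $H_j$ is the number of heavy points in block $j=j(t)$, then
$$\mathbb E[\chi_tF_t]\le\mathbb EH_j+nk(kP)^{-10}+\mathrm{negl}.$$

*Proof.* If $\Gamma_t>2B$, then $\chi_t\le2^{-L^2}$ is negligible. So we may assume $\Gamma_t\le2B$.

Let $A_i$ be the sides of the rectangle of $\Pi_t$. For fixed $y$ and $Z_j$, the change of variables from $\theta_c$ to $\zeta_c$ is a translation. Therefore
$$\nu_t(y)\ \propto\ \rho(y)\cdot\chi_t\cdot\prod_{i\ne j}p_{A_i}(M_i),\tag{3}$$
where
$$\ln\rho(y)=-\frac d{2\lambda}\sum_c|\theta_c|^2-\sum_{b\text{ in block }j}|z_b-\theta_{y_b}|^2.$$
We bound the effect of a move on each of the three factors in (3).

Chernoff and Gaussian tail bounds show that the following hold w.o.p. for all $b$ and $c$:

- Every block has at most $2n/k$ points with label $c$.
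- $|z_b|^2\le d$, $\ |\langle\theta_c,z_b\rangle|\le C\lambda L$, and $\big||\theta_c|^2-\lambda\big|\le\lambda L/\sqrt d$.
- The inner product of $z_b$ with the sum of the *other* vectors of label $c$ in its block has absolute value at most $CL(\lambda n/k+\sqrt{nd/k})$.

In particular, $|\Delta_b|^2\le4\lambda^2/d$. Consider the move that changes the true label $c$ of $b$ to $c'$. For $i\ne j$, it shifts $M_i$ by
$$V_i=(\mathbf 1_{c'}-\mathbf 1_c)\Delta_b^\top,$$
where the indicators are taken in block $i$. We have $|V_i|^2\le16\delta$, so $|hV_i|\le80L^{-4}$.

Apply Lemma 3.2 to $hV_i$, replaced by zero if this bound fails. By a union bound, its conclusion holds w.o.p. for all moves and all earlier steps of the other blocks.

*The first factor.* Completing the square gives
$$\ln\rho(y)=\text{const}(\omega)+\sum_c\Big(\frac{2\lambda}d|S_c|^2-n_c|\theta_c|^2\Big).$$
The move changes the terms involving $S_c$ by
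$$\frac{4\lambda}d\big\langle z_b,\ S_{c'}-(S_c-z_b)\big\rangle=O(L\delta+L\sqrt\delta).$$
It changes $\sum_cn_c|\theta_c|^2$ by
$$|\theta_{c'}|^2-|\theta_c|^2+O\Big(\frac nk\cdot\frac{L\lambda^2}d\Big)=O\Big(\frac{\lambda L}{\sqrt d}+L\delta\Big).$$
Both changes are $o(1)$, so $\rho$ falls by a factor of at most $e$.

*The second factor.* The move does not change the functions $W_{t'}$ of the other blocks. It changes only the mean matrices at which they are averaged. By Lemma 3.2 applied to $W_{t'}/n$, the new value of $\Gamma_t$ is at most $(1+L^{-2})\Gamma_t+\mathrm{negl}$. So $\chi_t$ falls by a factor of at most $(1+2L^{-2})^{L^2}\le e^2$.

*The third factor.* Define
$$\Lambda(u)=\sum_{i\ne j}\ln\frac{p_{A_i}(M_i+uV_i)}{p_{A_i}(M_i)}.$$
We need a lower bound on $\Lambda(1)$. We obtain it from an upper bound on $\Lambda(-h)$ and near-convexity.

Given $\Theta$, all labels and $(Z_j,X_j)$, the quantity $e^{\Lambda(-h)}$ is a likelihood ratio for $\Pi_t$. Its mean is $1$, so
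$$\Pr(\Lambda(-h)>h)\le e^{-h}=(kP)^{-10}.$$
Call $b$ *unlucky* if $\Lambda(-h)>h$ for some $c'$. The expected number of unlucky points is at most $nk(kP)^{-10}$.

Suppose that $b$ is neither heavy nor unlucky. Blocks that have not yet been read contribute nothing to $\Lambda$. Summing Lemmas 3.1 and 3.2 over the others gives, for all $u\in[-h,1]$,
$$-\Lambda''(u)\le\sum_i\big(2\tau|V_i|^2+4\,\mathbb E_{A_i,M_i}K_{A_i}[V_i]\big)+\mathrm{negl}.$$
Now use $K[V_i]\le2K[\mathbf 1_c\Delta_b^\top]+2K[\mathbf 1_{c'}\Delta_b^\top]$ and (2):
$$-\Lambda''(u)\le32\tau\delta m+\frac{64\lambda^2}d\Big(\frac{C_1mn}{k^2}+mL^5+\Gamma_t\Big)+\frac{16L^5}k\Delta_b^\top\bar R\Delta_b+\mathrm{negl}.$$
In order, the six terms are at most
$$64\eta,\qquad \frac{128C_1\mu}k,\qquad \frac{256L^{15}}{\sqrt d},\qquad128\eta,\qquad16\eta,\qquad\eta.$$
The second is at most $\eta$ by (1), if $c_0$ is small enough. The third is at most $\eta$ for large $d$. Hence $-\Lambda''\le300\eta=1/h$.

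It follows that $\psi(u)=\Lambda(u)+u^2/(2h)$ is convex on $[-h,1]$. Since $\psi(0)=0$, we get $\psi(1)\ge-\psi(-h)/h\ge-3/2$. Thus $\Lambda(1)\ge-2$.

Altogether, no move at $b$ lowers $\nu_t$ by more than a factor $e^5<150$. So $\nu_t$ is flat at every point that is neither heavy nor unlucky. ∎

### 3.5 The lower bound

We can now combine these lemmas.

**Theorem 3.7.** There are absolute constants $c_0,C>0$ such that the following holds for all large $d$. Let $2\le k\le d$, $\lambda\ge1$ and $s\ge kd$, and let $N=\mu N_0$ with $1\le\mu\le c_0k/\ln(kP)$. Any incremental algorithm that uses $s$ bits, makes $P$ passes over $N$ points, and returns at most $\ell$ clusters has
$$\mathbb E\,\mathrm{pur}\le C\left(\frac1k+\frac{\ell}{N_0}\ln^{10}d+\frac{sP^3\mu^2\lambda^4}{kd^2}\ln^{30}d\right).$$

*Proof.* The claim is trivial if $\varepsilon>1$, so assume (1).

We first show that the cutoff is rarely reached. Fix $t\le T$. Since $\chi_t$ is determined by $\Theta$, the labels and $\Pi_t$, we have $\mathbb E[\chi_tw_t]=\mathbb E[\chi_tW_t(Z_{j(t)})]$. The operator $K_{A^t}(Z_{j(t)})$ is determined by $\omega$. Applying Lemma 3.4(a) to $\nu_t$ and averaging over $\omega$ gives
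$$\mathbb E[\chi_tw_t]\le6\,\mathbb E[\chi_tF_t]+\mathrm{negl}.$$

Each block is read $P$ times, and $Tn\le2PN\le2Pk^2B/\eta$. Lemmas 3.5 and 3.6 therefore yield
$$\sum_{t\le T}\mathbb E[\chi_tw_t]\le C\varepsilon B+6Tnk(kP)^{-10}+\mathrm{negl}\le CB(\varepsilon+1/k).$$

Suppose that $\Gamma_{T+1}=\sum_{t\le T}w_t$ exceeds $B$, and let $t^*$ be the first step at which the partial sum exceeds $B$. Then $\chi_t=1$ for all $t\le t^*$, so $\sum_t\chi_tw_t>B$. By Markov's inequality,
$$\Pr(\chi_{T+1}<1)\le C(\varepsilon+1/k).\tag{4}$$

We now turn to the test block. Let $Q$ be the orthogonal projection onto the vectors in $\mathbb R^n$ that are constant on the test points of each output cluster. It has rank at most $\ell$, and it is determined by $\omega$ at step $T+1$.

Suppose output cluster $C_i$ contains $r_i$ test points, of which $r_{ic}$ have label $c$. Then
$$\sum_c|Q\mathbf 1_c|^2=\sum_{i:\,r_i>0}\sum_c\frac{r_{ic}^2}{r_i}.$$
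Condition on $\Theta$ and on the labeled training data, which determine $\chi_{T+1}$ and the output. Given also $r_i$, Jensen's inequality shows that $\mathbb E r_{ic}^2\ge r_i^2\Pr(y=c\mid x\in C_i)^2$. So the displayed sum has conditional mean at least $n\cdot\mathrm{pur}$.

By Lemmas 3.4(b), 3.5 and 3.6,
$$\mathbb E[\chi_{T+1}\,\mathrm{pur}]\le\frac{C\varepsilon B}{nL^{11}}+6k(kP)^{-10}+\frac{C_1}k+\frac{3\ell}n+\mathrm{negl}.$$
Here $B/n\le2L^{10}/k$ and $\ell/n\le2L^{10}\ell/N_0$. Adding (4) completes the proof. ∎

## 4 Clustering with unlimited memory

A batch algorithm can search for groups of points whose average is unusually long. We state the result in a general dimension $D$, because the next section also uses it.

**Theorem 4.1.** There is an absolute constant $C_*$ with the following property. Let $k,D\le d$ and $\lambda\ge C_*L$. Suppose that $\theta_1,\dots,\theta_k\in\mathbb R^D$ satisfy
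$$\big|\langle\theta_c,\theta_{c'}\rangle-\lambda\mathbf 1\{c=c'\}\big|\le\lambda/100\qquad\text{for all }c,c'.\tag{5}$$
Let $r=\lceil C_*L(1+D/\lambda^2)\rceil$. From $2kr$ points, exhaustive search finds $k$ centers whose induced partition has purity at least $1-2/d$, with probability at least $1-1/d$.

Our random means satisfy (5) w.o.p. Thus $O(N_0\log d)$ points suffice when $C_*L\le\lambda\le\sqrt d$.

*Proof.* For a set $S$ of $r$ points, let $\bar x_S$ be their average, $\bar g_S$ their average noise, and $\pi_S\in\mathbb R^k$ their label frequencies.

With probability at least $1-1/d$, every label occurs at least $r$ times, and all the quantities
$$|\langle\theta_c,g_b\rangle|,\qquad\big||\bar g_S|^2-D/r\big|,\qquad|\langle\bar g_S,\bar g_{S'}\rangle|\quad(S\cap S'=\emptyset)$$
are at most $\lambda/100$. For the last two, Bernstein's inequality gives the bound $C(\sqrt{DL/r}+L)$ with failure probability $2e^{-10rL}$, and there are at most $d^{6r}$ choices of sets.

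Consequently, up to errors of $0.04\lambda$, the value $|\bar x_S|^2-D/r$ equals $\lambda|\pi_S|^2$, and $\langle\bar x_S,\bar x_{S'}\rangle$ equals $\lambda\langle\pi_S,\pi_{S'}\rangle$ for disjoint sets.

Search for $k$ disjoint sets with $|\bar x_S|^2-D/r\ge0.9\lambda$ whose averages have pairwise inner products at most $\lambda/2$. Return these averages. The search succeeds, because one pure set for each label qualifies.

In any qualifying family, every set has a label of frequency at least $|\pi_S|^2\ge0.86$. These labels are distinct, since $0.86^2-0.04>1/2$. So $\langle\theta_c,\bar x_S\rangle$ is at least $0.84\lambda$ for the set with label $c$, and at most $0.16\lambda$ for the others.

The values $|\bar x_S|^2$ differ by at most $0.14\lambda$, and each is at most $3\lambda^2/(C_*L)$. For a fresh point $\theta_c+g$, with probability at least $1-1/d$, all $k$ values $|\langle g,\bar x_S\rangle|$ are therefore at most $\lambda/4$. Its nearest center is then the correct one. By Jensen's inequality, the purity is at least $(1-1/d)^2$. ∎

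## 5 Incremental clustering with extra data

With $k$ times as much data, little memory is needed. The following algorithm locates the span of the means by the block power method [9, 11], and then clusters within that span.

**Algorithm 5.1.** Project, then search.

1. Choose $Q\in\mathbb R^{d\times4k}$ with uniformly random orthonormal columns.
2. Repeat $O(\log d)$ times: read $n'=O(k^2d/\lambda^2)$ points, accumulate $Y=\frac1{n'}\sum_xx(x^\top Q)-Q$, and replace $Q$ by an orthonormal basis for the columns of $Y$.
3. Store the projections $Q^\top x$ of the next $2kr$ points, and run the search of Theorem 4.1 with $D=4k$.
4. Return the resulting centers, multiplied by $Q$.

**Theorem 5.2.** Let $C_*L\le\lambda\le k\le\sqrt d$, with $C_*$ sufficiently large. Algorithm 5.1 makes one pass over $O(kN_0\log d)$ points, uses $O(kd\log d)$ bits, and returns $k$ clusters with expected purity $1-O(1/d)$.

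*Proof.* Let $\sigma=\lambda/k\le1$, and let $U$ be an orthonormal basis for the span of the means. Consider one round, with mean matrix $M$ and noise matrix $G$. W.o.p. the label counts and the Gram matrix of the means concentrate, so that $\widehat A=M^\top M/n'$ has range $\operatorname{span}U$ and nonzero eigenvalues in $[\sigma/2,2\sigma]$.

We have $Y=\widehat AQ+E$, where
$$E=\tfrac1{n'}\big(M^\top G+G^\top M+G^\top G-n'I\big)Q.$$
Condition on $M$ and $Q$, and note that $\|M\|^2\le2n'$. Bernstein's inequality over nets of unit vectors gives
$$\|E\|\le C\sqrt{d/n'},\qquad\|U^\top E\|\le C\sqrt{k/n'},$$
except with probability $2e^{-k}$. Fix a small constant $\beta\le1/16$. If $n'$ is a large enough multiple of $d/\sigma^2$, these bounds are at most $\beta\sigma$ and $\beta\sigma\sqrt{k/d}$.

Let $a$ be the $k$-th singular value of $U^\top Q$. The standard singular value bounds for Gaussian matrices give $a\ge\frac14\sqrt{k/d}$ initially, except with probability $2e^{-k/8}$. While this inequality holds, the $k$-th singular value of $U^\top Y$ is at least
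$$\sigma a/2-\beta\sigma\sqrt{k/d}\ge\sigma a/4.$$
So for each unit vector $v$ there is a $w$ with $U^\top Yw=v$ and $|w|\le4/(\sigma a)$. The component of $Yw$ orthogonal to $U$ has length at most $4\beta/a$. Hence the new value of $a$ is at least $a/\sqrt{a^2+16\beta^2}$.

Thus $a$ doubles until it reaches $1/4$. After every later round, each unit vector in $\operatorname{span}U$ lies within $16\beta$ of $\operatorname{span}Q$. For small $\beta$ the projected means satisfy (5), and Theorem 4.1 applies. The total failure probability is $O(1/d)$, since $k\ge C_*L$.

The matrices occupy $O(kd)$ numbers. The projected points occupy $8k^2r=O(k^3)=O(kd)$ numbers. Rounding to $O(\log d)$ bits introduces inverse-polynomial errors, which are absorbed by $E$ and by the slack in the search. ∎

Together, the three theorems determine the price of incremental clustering.

**Corollary 5.3.** Let $k=\lfloor d^\alpha\rfloor$ for a fixed $0<\alpha<1/2$, and let $C_*\ln d\le\lambda\le\operatorname{polylog}d$. Require expected purity at least a fixed constant in $(0,1)$, and allow any number $\ell$ of clusters with $k\le\ell\le N_0/\ln^{11}d$.

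1. A batch algorithm succeeds with $\widetilde O(kd)$ points.
2. If $s\ge Ckd\ln d$ and $sP^3\le d^2/(k\lambda^4\ln^{31}d)$, then $\widetilde\Theta(k^2d)$ points are necessary and sufficient for an incremental algorithm.
3. An incremental algorithm that succeeds with $N=\widetilde O(kd)$ points and polylogarithmically many passes uses $\widetilde\Omega(kd^2)$ bits, and hence $\widetilde\Omega(Nd)$ bits.

*Proof.* The upper bounds are Theorems 4.1 and 5.2. For the lower bounds, an algorithm can ignore additional points, so we may increase $N$ before applying Theorem 3.7. In part 2, take $\mu$ of order $k/\ln(kP)$; all three terms of the bound then tend to zero. In part 3, take $\mu$ polylogarithmic. The first two terms tend to zero, so the third must stay bounded away from zero. ∎

These results concern memory, and do not settle the conjectures of [2, 10] about running time. They also leave open the exact sample complexity for memory between $d^2/k$ and $kd^2$, and for more than $\sqrt d$ clusters.
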